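# A short proof and a correction of the uniform rate for generalized regression with a surrogate scalar response

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the uniform almost complete rate of the surrogate-response kernel estimator of Boumahdi, Ouassou and Rachdi. It uses one covering and one exponential inequality. The published statement omits a bias term and is false without it. We identify this term exactly and obtain the published rate under a necessary and sufficient condition.

**Keywords:** *surrogate response; functional variable; almost complete convergence; kernel estimators; bracketing; semi-metric space.*

**2010 MSC:** 62G08

## 1. Introduction

Suppose that a scalar response $Y$ is to be explained by a variable $X$ with values in a semi-metric space $(\mathcal F,d)$. For a known Borel function $\varphi$, the target is

$$m(x)=\mathbb E[\varphi(Y)\mid X=x].$$

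When $Y$ is costly to measure, it may be recorded only on a validation subsample, while a surrogate $\tilde Y$ is recorded for everyone. One then imputes the missing responses by a first kernel regression and estimates $m$ by a second one. This approach appears in Wang (2006) [1] and, for functional covariates, in Ibrahim et al. (2019) [2].

Boumahdi, Ouassou and Rachdi (2023) [3, Theorem 1] state a uniform rate for this estimator. Their proof, the only one we know, follows Ferraty and Vieu (2006) [4] and Ferraty, Laksaci, Tadj and Vieu (2010) [5]. It needs uniform bounds for five empirical processes. One is quoted from [5], and each of the other four requires a three-term covering argument.

Three observations remove most of this work.

1. The imputation is evaluated only at sample points independent of the validation data. A pointwise bound for it is therefore enough.
2. The kernel is monotone, so it can be bracketed. No random discretization terms arise.
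3. The small-ball hypotheses already give polynomially many brackets, so no entropy hypothesis is needed.

Bracketing and the exponential moment method are classical; see van der Vaart and Wellner (1996) [6]. The third observation is in the spirit of Azaïs and Fort (2013) [7], who showed that a common small-ball hypothesis forces finite dimension. Our proof quotes no result from these works.

The theorem of [3] cannot be proved exactly as printed, because it ignores the bias due to smoothing in $\tilde Y$. We prove an expansion that contains this bias. Under the hypotheses used in [3], the expansion gives the printed rate in every case where that rate is true.

Section 2 defines the estimator and Section 3 states the results. Section 4 gives counterexamples, and Section 5 contains the proof.

## 2. Estimation procedure

Put $Z=\varphi(Y)$ and $\xi=(X,\tilde Y)$, and let $(\xi_i,Z_i)_{i\le N}$ be independent copies of $(\xi,Z)$. The validation set is $\{1,\dots,n\}$, and $N=N_n\ge n$ is arbitrary. The bandwidths $h,b$ tend to $0$ as $n\to\infty$. The kernel is scaled so that $0\le K\le1$, and $d$ is jointly measurable.

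For $x\in\mathcal F$ and $v=(x,t)\in\mathcal F\times\mathbb R$, set

$$K_x(\xi)=K\Big(\frac{d(x,X)}h\Big),\qquad L_v(\xi)=K_x(\xi)\,K\Big(\frac{\tilde Y-t}b\Big).$$

With $0/0=0$, the estimator of [3] is

$$\hat m_R(x)=\sum_{i\le n}W_i(x)Z_i+\sum_{n<j\le N}W_j(x)U(\xi_j),$$

where

$$W_i(x)=\frac{K_x(\xi_i)}{\sum_{l\le N}K_x(\xi_l)},\qquad U(v)=\frac{\sum_{i\le n}L_v(\xi_i)Z_i}{\sum_{i\le n}L_v(\xi_i)}.$$

Write $Pw=\mathbb E\,w(\xi)$. The population version of $U$ and the imputation bias are the deterministic functions

$$u(v)=\frac{\mathbb E[L_v(\xi)Z]}{PL_v},\qquad B_n(x)=\Big(1-\frac nN\Big)\frac{\mathbb E\big[K_x(\xi)(u(\xi)-Z)\big]}{PK_x}.$$

## 3. Some asymptotic properties

Fix a nonempty set $S\subset\mathcal F$ and $\eta>0$, and let $S^\eta=\{x:d(x,S)<\eta\}$. The letters $c,C$ denote positive constants that may change from line to line, and $n$ is always large enough. Put

$$m^t(x)=\mathbb E[Z\mid X=x,\tilde Y=t].$$

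**Definition 1.** *We write $T_n=O_{a.co.}(a_n)$ if $\sum_n\mathbb P(|T_n|>Ca_n)<\infty$ for some $C$.*

**Definition 2.** *The entropy $\psi_n$ is the logarithm of the least number of open balls of radius $(\log n)/n$ that cover $S$.*

Given a positive function $\phi$, let

$$r=r_n=\sqrt{\frac{\log n}{n\,\phi(h)\,\phi(b)}}.$$

Our assumptions are the following.

**(A1)** $\mathbb P(d(x,X)\le s)\ge c\phi(s)$ for $x\in S$ and $0<s\le s_0$. Also $PL_v\ge c\phi(h)\phi(b)$ for almost every value $v=(x,t)$ of $\xi$ with $x\in S^\eta$.

**(A2)** For some $\beta_1>0$, $|m(x)-m(x')|\le Cd(x,x')^{\beta_1}$ for $x\in S$ and $x'\in S^\eta$.

**(A3)** $\mathbb E(e^{a|Z|}\mid\xi)\le M$ for some constants $a,M>0$.

**(A4)** $K$ vanishes on $(1,\infty)$ and is Lipschitz on $[0,1]$, with $K'\le-c$ there. If $K(1)>0$, we also require $\mathbb P(|d(x,X)-h|\le h/n)\le Cr\phi(h)$ for $x\in S$.

**(A5)** $\int_0^s\phi\ge cs\phi(s)$ for $0<s\le s_0$, and $r\to0$.

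By (A1), $\phi$ is bounded near $0$, so $nr\phi(h)\ge nr^2\phi(h)\ge c\log n$. Consequently

$$nr\phi(h)\to\infty,\qquad n\phi(h)\to\infty,\qquad nr\to\infty.\tag{1}$$

**Theorem 1.** *Under (A1)–(A5),*

$$\sup_{x\in S}\big|\hat m_R(x)-m(x)-B_n(x)\big|=O(h^{\beta_1})+O_{a.co.}\left(\sqrt{\frac{\log n}{n\,\phi(h)\,\phi(b)}}\right).$$

**Remark 1 (comparison with [3]).** The hypotheses of [3] are these:

- (H1) is (A1), together with matching upper bounds and $\mathbb P(|\tilde Y-t|\le b)\asymp\phi(b)$.
- (H2) is (A2), together with $|m^t(x)K_x-m^t(x')K_{x'}|\le C|K_x-K_{x'}|$.
- (H3) says that $\mathbb E(|Z|^p\mid X)<C$ for all $p\ge2$.
- (H4) is the first sentence of (A4).
- (H5) consists of the integral condition in (A5), $\phi'<C$, $\phi(b)<1$, and $\frac{(\log n)^2}{n\phi(h)\phi(b)}<\psi_n<\frac{n\phi(h)\phi(b)}{\log n}$.
- (H6) says that $\sum_ne^{(1-\beta)\psi_n}<\infty$ for some $\beta>1$.

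We make explicit two points that are tacit in [3], and include them in (H1)–(H6) from now on.

First, (H1) and (H2) are written there for points of $S$, but are applied at sample points near $S$ (Lemmas 2 and 4 of [3]). This is why $S^\eta$ appears above.

Second, the proof in [3] uses $|K_x-K_{x'}|\le Cd(x,x')/h$, which presupposes $K(1)=0$. We also allow $K(1)>0$, under the condition in (A4). By (1), that condition holds if the distribution functions of $d(x,X)$ are uniformly Lipschitz. Example 2 shows that it cannot be dropped.

These hypotheses imply (A1)–(A5). Indeed, (H3) forces $|Z|\le1$ almost surely, which gives (A3). Next, $\psi_n$ is nondecreasing for $n\ge3$, so (H6) gives $(n-2)e^{(1-\beta)\psi_n}\le C$. Hence

$$\log n=O(\psi_n),\tag{2}$$

and (H5) then gives $r^2=O(1/\log n)$.

The rate claimed in [3] is

$$\rho_n=h^{\beta_1}+\sqrt{\frac{\psi_n}{n\phi(h)}}+\sqrt{\frac{\psi_N}{N\phi(h)}}+\sqrt{\frac{\psi_n}{n\phi(h)\phi(b)}}.$$

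**Corollary 1.** *Under (H1)–(H6), the conclusion of [3, Theorem 1],*

$$\sup_{x\in S}|\hat m_R(x)-m(x)|=O_{a.co.}(\rho_n),\tag{3}$$

*holds if and only if $\sup_S|B_n|=O(\rho_n)$. In particular, it holds in each of the following cases:*

*(a) $u(x,t)-m^t(x)=O(h^{\beta_1})$ uniformly over the values $(x,t)$ of $\xi$ with $x\in S^\eta$;*

*(b) $K$ vanishes outside $[-1,1]$ and, for some $\beta_2>0$ with $b^{\beta_2}=O(\rho_n)$,*

$$|m^t(x)-m^{t'}(x')|\le C\big(d(x,x')^{\beta_1}+|t-t'|^{\beta_2}\big)\qquad(x,x'\in S^\eta).$$

Condition (a) is equation (24) of [3]. Its derivation there replaces $m^{\tilde Y_1}(X_1)$ by $m^t(X_1)$, and this is where the bias is lost.

## 4. Examples

The proof in Section 5 does not depend on this section. In all three examples $\mathcal F=S$, $\phi(s)=s$, $\psi_n\sim\log n$, $\beta_1=1$ and $\beta=3$. The surrogate $\tilde Y$ is uniform on $[0,1]$ and independent of $X$.

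The kernel is extended evenly, in keeping with [3], which uses both signs of $\tilde Y-t$ interchangeably. (If $K$ vanished on the negative axis, then $PL_{(x,t)}\le\mathbb P(\tilde Y\ge t)$, and (H1) would fail near the top of the range of any continuous surrogate.)

**Example 1 (the printed theorem is false).** Let $X$ be uniform on $S=[0,1]$, and let $Z=g(\tilde Y)$ with $g(t)=\min(t,1/2)$. Take

$$K(s)=(1-|s|)_+,\qquad N=2n,\qquad h=n^{-1/3},\qquad b=n^{-1/9}.$$

Then $m$ is constant, $m^t(x)=g(t)$, and (H1)–(H6) hold. Moreover $\rho_n\asymp n^{-5/18}\sqrt{\log n}$. Put

$$Q(t)=\frac1b\int_0^1K\Big(\frac{s-t}b\Big)ds,\qquad G(t)=\frac1b\int_0^1K\Big(\frac{s-t}b\Big)(g(s)-g(t))\,ds.$$

We have $u(x,t)-g(t)=G(t)/Q(t)$, and $\int_0^1G=0$ by antisymmetry. Therefore

$$2B_n(x)=\int_0^1\big(1/Q(t)-1\big)G(t)\,dt.$$

Let $b\le1/4$. Then $Q=1$ on $[b,1-b]$ and $G=0$ on $[1-b,1]$. For $t=by$ with $0\le y<1$,

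$$Q(t)=\int_{-y}^1K(s)\,ds<1,\qquad G(t)=b\int_{-y}^1sK(s)\,ds>0.$$

So $B_n(x)=\kappa b^2=\kappa n^{-4/18}$ for a constant $\kappa>0$. Thus $B_n/\rho_n\to\infty$, and (3) fails by Corollary 1.

**Example 2 (a kernel with a jump needs a condition).** Let $X$ be uniform on $S=\{0,1\}^{\mathbb N}$. Let $d_0(x,y)=2^{-k}$, where $k$ is the length of the common prefix of $x$ and $y$. Enumerate the cylinders as $C_1,C_2,\dots$ and put

$$F=\{(x',y'):\ y'\notin C_l\text{ whenever }x'_l=1\}.$$

This set is closed, and every finite subset of $S$ is a section $\{y':(x',y')\in F\}$. Let $p\le1$ be the distance to $F$ in the maximum metric built from $d_0$. For a word $\sigma$ of length $k$, define the symmetric function $d$ by

$$d(\sigma0x',\sigma1y')=2^{-k}\big(1+p(x',y')/2\big),\qquad d(x,x)=0.$$

Then $d_0\le d\le\frac32d_0$. Among three distinct points, two, say $x$ and $z$, share a longer prefix with each other than with the third, $y$. Since $p$ is $1$-Lipschitz,

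$$|d(x,y)-d(z,y)|\le d(x,z)\le d(x,y).$$

So $d$ is a metric.

Let $Z$ be an independent fair sign, and take $K(s)=1-|s|/10$ on $[-1,1]$, $N=n$ and $h=b=2^{-k}\asymp n^{-1/3}$. All the hypotheses hold except the second sentence of (A4).

For $x=0^{k+1}x'$, the points with positive weight are those beginning with $0^{k+1}$ and the points $0^k1y'$ with $(x',y')\in F$. Choose $x'$ so that the latter are exactly the $X_i$ that begin with $0^k1$ and have $Z_i=1$. Asymptotically, two thirds of the observations with positive weight then have $Z_i=1$. All their kernel values lie in $[0.9,1]$. Hence $\sup_S\hat m_R>1/4$ with probability tending to one, although $m=0$.

**Example 3 (the constant in (H3) cannot depend freely on $p$).** Take $X$ and $K$ as in Example 1, and let $Z$ be an independent standard lognormal variable. Let $N=n$, $h=(\log n)^4/n$ and $b=1/\log n$. All moments of $Z$ are finite, the other hypotheses hold, and $\rho_n\to0$.

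Let $Z_I=\max_iZ_i$. Then $\hat m_R(X_I)\ge Z_I/\sum_lK_{X_I}(\xi_l)$. The denominator has mean at most $1+(\log n)^4$, while $\mathbb P(Z_I\ge e^{\sqrt{\log n}})\to1$. So the uniform error tends to infinity in probability.

## 5. Proof of Theorem 1

Rescale $Z$ so that $a=1$, and assume $M\ge e$. Jensen's inequality gives $\mathbb E(|Z|\mid\xi)\le\log M$, hence $|u|\le\log M$. Put $z_i=Z_i$ for $i\le n$ and $z_i=u(\xi_i)$ for $i>n$. The pairs $(\xi_i,z_i)$ are independent, $\mathbb E(e^{|z_i|}\mid\xi_i)\le M$, and

$$\hat m_R(x)=\underbrace{\sum_{i\le N}W_i(x)z_i}_{E_1(x)}+\underbrace{\sum_{n<j\le N}W_j(x)\big(U(\xi_j)-u(\xi_j)\big)}_{E_2(x)}.\tag{4}$$

Both $E_1(x)$ and $U(v)$ are weighted averages built from independent pairs, and one lemma will handle both.

Call a family $\mathcal W$ of $[0,1]$-valued functions *admissible* if there are at most $n^q$ pairs $(w^-,w^+)$ of $[0,1]$-valued functions, with $q$ constant, such that every $w\in\mathcal W$ satisfies, for one of these pairs,

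$$Pw\ge c\phi(h)\phi(b),\qquad w^-\le w\le w^+,\qquad P(w^+-w^-)\le CrPw.\tag{5}$$

**Lemma 1.** *We have $PK_x\ge c\phi(h)$ for $x\in S$, and the family $\{K_x:x\in S\}$ is admissible.*

**Proof.** Let $\Phi(s)=\int_0^s\phi$. By (A4), $K(s)\ge c(1-s)$ on $[0,1]$. So (A1) and (A5) give

$$PK_x\ge\frac ch\int_0^h\mathbb P(d(x,X)\le s)\,ds\ge c\,\frac{\Phi(h)}h\ge c\phi(h).$$

As $\phi(b)$ is bounded, the first part of (5) follows.

By (A5), $s\Phi'(s)\le D\Phi(s)$ almost everywhere for a constant $D$, so $s^{-D}\Phi(s)$ is nonincreasing. For $\delta=h/(2n)$ and $x\in S$, this and (1) give

$$\mathbb P(d(x,X)\le\delta)\ge c\,\frac{\Phi(\delta)}\delta\ge c\,(2n)^{-D}\,\frac{\Phi(h)}h\ge n^{-D-1}.$$

Points more than $h/n$ apart have disjoint $\delta$-balls. Hence a maximal set $\{x_l\}\subset S$ of such points has at most $n^{D+1}$ elements, and every $x\in S$ is within $h/n$ of some $x_l$.

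Since $K$ is nonincreasing on $[0,\infty)$, the function $K_x$ lies between

$$w^-=K\Big(\frac{d(x_l,X)}h+\frac1n\Big)\quad\text{and}\quad w^+=K\Big(\Big(\frac{d(x_l,X)}h-\frac1n\Big)_+\Big).$$

Finally, (A4) and (1) give

$$P(w^+-w^-)\le\frac Cn+K(1)\,\mathbb P\big(|d(x_l,X)-h|\le h/n\big)\le Cr\phi(h)\le CrPK_x.\qquad\blacksquare$$

**Lemma 2.** *Let $\mathcal W$ be admissible and $n\le k\le N$. With probability at least $1-n^{-9}$, every $w\in\mathcal W$ satisfies*

$$\sum_{i\le k}w(\xi_i)\ge\frac{kPw}2,\qquad\left|\frac{\sum_{i\le k}w(\xi_i)z_i}{\sum_{i\le k}w(\xi_i)}-\frac{\sum_{i\le k}\mathbb E[w(\xi_i)z_i]}{kPw}\right|\le Ar.$$

*The constant $A$ and the threshold for $n$ depend on $\mathcal W$ only through $q$ and the constants in (5).*

**Proof.** Let $(y_i)$ be any of the three sequences $((z_i)_+)$, $((z_i)_-)$ and $(1)$. In each case $y_i\ge0$ and $\mathbb E(e^{y_i}\mid\xi_i)\le M$. For $0\le f\le1$, put $T(f)=k^{-1}\sum_{i\le k}f(\xi_i)y_i$.

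The exponential series gives $e^{sy}\le1+sy+s^2e^y$ for $|s|\le1$ and $y\ge0$. Take $s=\pm rf(\xi_i)$, and use $f^2\le f$, $1+t\le e^t$ and independence. This gives

$$\mathbb E\exp\big\{\pm rk\,(T(f)-\mathbb ET(f))\big\}\le\exp(Mkr^2Pf).$$

By Markov's inequality, for $\lambda>0$,

$$\mathbb P\big(|T(f)-\mathbb ET(f)|>(M+\lambda)rPf\big)\le2\exp(-\lambda kr^2Pf).\tag{6}$$

If $f$ is one of the functions $w^\pm$ in (5), then $Pw/2\le Pf\le2Pw$, so $kr^2Pf\ge c\log n$. There are at most $2n^q$ such functions. For a large constant $\lambda$, the union of their events in (6) therefore has probability at most $n^{-10}$. Outside this union, every $w\in\mathcal W$ satisfies

$$T(w)-\mathbb ET(w)\le T(w^+)-\mathbb ET(w^+)+MP(w^+-w^-)\le CrPw.$$

The matching lower bound follows in the same way from $w^-$.

Combining the three sequences, with probability at least $1-3n^{-10}$ we have, uniformly in $w$,

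$$\frac{\sum_{i\le k} w(\xi_i)z_i}{kPw}=\theta_w+O(r),\qquad\frac{\sum_{i\le k} w(\xi_i)}{kPw}=1+O(r).$$

Here $\theta_w$ is the deterministic ratio in the statement, and $|\theta_w|\le M$. Since $r\to0$, both claims follow. ∎

**The term $E_1$.** Apply Lemma 2 to $\{K_x:x\in S\}$ with $k=N$. The deterministic ratio is

$$\frac{\mathbb E[K_x(\xi)Z]}{PK_x}+B_n(x)=\frac{\mathbb E[K_x(\xi)m(X)]}{PK_x}+B_n(x)=m(x)+B_n(x)+O(h^{\beta_1}),$$

by (A2). So, with probability at least $1-n^{-9}$, for all $x\in S$ and $j\le N$,

$$|E_1(x)-m(x)-B_n(x)|\le C(h^{\beta_1}+r),\qquad W_j(x)\le\frac{C}{N\phi(h)}\le\frac nN.\tag{7}$$

**The term $E_2$.** For $v$ as in (A1), the one-element family $\{L_v\}$ is admissible, with $w^\pm=L_v$. Lemma 2 with $k=n$ gives $\mathbb P(|U(v)-u(v)|>Ar)\le n^{-9}$, uniformly in $v$. For $j>n$, put

$$e_j=\big(|U(\xi_j)-u(\xi_j)|-Ar\big)_+\,\mathbf 1\{X_j\in S^\eta\}.$$

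Since $\xi_j$ is independent of the validation sample, $\mathbb P(e_j>0)\le n^{-9}$. Since $|U|\le\max_{i\le n}|Z_i|$ and $u$ is bounded, $\mathbb Ee_j^2\le Cn$. The Cauchy–Schwarz inequality then gives $\mathbb Ee_j\le Cn^{-4}$.

For $x\in S$, the weights $W_j(x)$ are nonnegative, sum to at most one, and vanish unless $X_j\in S^\eta$. Hence, on the event (7),

$$\sup_{x\in S}|E_2(x)|\le Ar+\frac nN\sum_{n<j\le N}e_j.$$

The last term has mean at most $Cn^{-3}$. By Markov's inequality and (1), it exceeds $r$ with probability at most $Cn^{-2}$.

Together with (4) and (7), this gives

$$\sup_{x\in S}|\hat m_R(x)-m(x)-B_n(x)|\le C(h^{\beta_1}+r)$$

outside an event of probability $O(n^{-2})$. These probabilities are summable, which proves Theorem 1. ∎

**Proof of Corollary 1.** By (2), $h^{\beta_1}+r=O(\rho_n)$. Since $B_n$ is deterministic, the equivalence follows from Theorem 1 and the triangle inequality.

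By conditioning on $\xi$, we may replace $Z$ by $m^{\tilde Y}(X)$ in the definitions of $B_n$ and $u$. This proves case (a). In case (b), $u(x,t)$ is an average of values $m^{t'}(x')$ with $d(x,x')\le h$ and $|t-t'|\le b$. Hence $\sup_S|B_n|\le C(h^{\beta_1}+b^{\beta_2})$ once $2h<\eta$. ∎
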